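\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{algorithm}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\LPOpt}{\mathsf{LPOpt}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\up}[1]{{\uparrow}_{#1}}

\title{A Dimension-Free Approximation for Correlated Knapsacks\\
with Any Fixed Number of Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the correlated stochastic knapsack problem, every job has a random size
and a random reward. The two may depend on each other, and we learn them
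only by running the job. With a single budget, time-indexed linear programs
yield nearly half of the optimal adaptive reward. What happens when jobs
consume $d$ different resources, each with its own hard budget? Is a
constant factor still possible, and must it deteriorate with $d$?

We show that for every fixed $d$ and $\varepsilon>0$, if jobs cannot be
canceled, then a $(\frac12-\varepsilon)$-approximation to the optimal
adaptive policy can be computed in pseudo-polynomial time. No budget is
enlarged, and the size distributions are arbitrary. If jobs follow known
consumption profiles and can be canceled, we obtain an
$\Omega(1/\log 2d)$-approximation, again in pseudo-polynomial time for
fixed $d$.

The single-budget methods fail already for $d=2$: the direct analogue of
the time-indexed LP has unbounded gap, and so do non-adaptive policies. We
instead compress the run of an optimal policy into a random transcript of
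$O_{d,\varepsilon}(\log B)$ bits, where $B$ is the largest budget, and
write an LP over the tree of all transcripts. To round it, we draw the
compression's random numbers in advance and skip any job whose size they
might cause us to undercount.
\end{abstract}

\section{Introduction}

The stochastic knapsack problem of Dean, Goemans and
Vondr\'ak~\cite{DGV08} asks us to pack jobs of random size into a budget,
observing each size before choosing the next job. Gupta, Krishnaswamy,
Molinaro and Ravi~\cite{GKMR11} gave the first constant-factor
approximation when a job's reward may be correlated with its size. The
difficulty with correlation is that it creates deadlines. A job may be
valuable only on a rare outcome that nearly fills the knapsack, and then it
has to be started while the knapsack is nearly empty. These deadlines can
occur at every scale. The time-indexed LP of~\cite{GKMR11} accounts for all
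of them, and Ma~\cite{Ma18} later used such an LP to obtain the ratio
$\frac12-\varepsilon$.

Jobs often consume more than one resource: an experiment takes both time
and money, for example. For $d$ budgets and fixed rewards, Dean et
al.~\cite{DGV05} gave an $\Omega(1/d)$-approximation. With correlated
rewards the problem changes in character. A deadline is now a region of
$\Z^d$, and these regions are not ordered by inclusion. A policy must choose
a route through them, and every random size can push it onto a different
route. So there is no common timeline on which the jobs can be sorted.

\subsection{Results}

Let $B\ge2$ be an upper bound on the $d$ integer budgets, and let $N$ be the
length of the input. Our main result is that the ratio
$\frac12-\varepsilon$ survives for any fixed number of budgets.

\begin{theorem}\label{thm:main}
For the correlated stochastic knapsack problem with $d$ budgets and no
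cancellation, and for any $\varepsilon\in(0,\frac12]$, one can compute in
time
\[
  \mathrm{poly}(N)\cdot B^{O(d^3\log(2d)/\varepsilon^4)}
\]
a randomized policy whose expected reward is at least
$\frac12-\varepsilon$ times that of an optimal adaptive policy.
\end{theorem}

For $d=1$ this matches the ratio of~\cite{Ma18}. For $d\ge2$ we know of no
earlier constant-factor approximation with correlated rewards, and of no
earlier ratio independent of $d$ for exact budgets and arbitrary size
distributions, even with fixed rewards. The proof only uses that a job's
expected reward is a non-increasing function of the resources consumed
before it starts.

\begin{theorem}\label{thm:cancel}
Suppose each job consumes the $d$ resources along a known profile until a
random completion step, and may be canceled for good after any step. Then
an $\Omega(1/\log 2d)$-approximation can be computed in time
$\mathrm{poly}(N)\cdot B^{O(d^3\log 2d)}$.
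\end{theorem}

Both running times are polynomial when $d$ and $\varepsilon$ are fixed and
the budgets are written in unary. When $d$ is part of the input, even the
deterministic problem is hard to approximate within $d^{1-\varepsilon}$
unless $\mathrm{NP}=\mathrm{ZPP}$~\cite{DGV05}. Table~\ref{tab:results}
places the results in context.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Budgets & Model & Ratio & Time & Source\\ \hline
one & correlated & $\Omega(1)$ & polynomial & \cite{GKMR11}\\ \hline
one & correlated & $\frac12-\varepsilon$ & pseudo-polynomial & \cite{Ma18}\\ \hline
any $d$ & fixed rewards, no cancellation & $\Omega(1/d)$ & polynomial & \cite{DGV05}\\ \hline
fixed $d$ & correlated, no cancellation & $\frac12-\varepsilon$ & pseudo-polynomial & Theorem~\ref{thm:main}\\ \hline
fixed $d$ & correlated, cancellation & $\Omega(1/\log2d)$ & pseudo-polynomial & Theorem~\ref{thm:cancel}\\ \hline
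\end{tabular}
\caption{Earlier and new guarantees. None of them enlarges a budget.}
\label{tab:results}
\end{table}

\subsection{Obstacles with Several Budgets, and Our Approach}

The obvious relaxation has a variable for starting job $i$ at each load
vector $t$, and asks that each job be used at most once in expectation.
With two budgets its gap is $\Omega(\log B/\log\log B)$
(Appendix~\ref{app:lp}). It can spread its probability over many
incompatible routes and repeat one job many times on each route. Nor can we
settle for a fixed list of jobs, because the adaptivity gap is
$\Omega(\sqrt{\log\log B})$ (Appendix~\ref{app:adapt}).

\medskip\noindent\textbf{Conditioning on the history.}
The remedy is to require that, \emph{after every history}, each job is used
at most once more in expectation. This is a linear constraint if the LP is
indexed by histories. It loses only a factor of two in rounding, because
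the first use of a job is its most valuable one. But there are
exponentially many histories.

\medskip\noindent\textbf{Short transcripts.}
We cannot shorten a history by rounding sizes to a few significant digits,
since the last digit of a large size may decide whether a deadline is met.
Instead we measure each resource in a unit that grows over time. The unit
is comparable to the room we would gain by skipping a small random fraction
of the jobs so far. Sizes above the unit are written down to the precision
of the unit. A single size can take $\log B$ bits, but only a constant
number of sizes can lie above the unit before it grows, so the total is
$O(\log B)$ bits. What lies below the unit is represented by occasional
random \emph{tokens}.

\medskip\noindent\textbf{Looking ahead.}
Tokens count consumption correctly only on average. The LP is free to put
all of its reward on transcripts in which they happened to be scarce, and
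on those transcripts the true load is larger than it appears. A union bound
over all scales would cost a factor $\log\log B$ in the exponent. We use
the fact that the tokens come from our own random numbers. We draw these in
advance, and skip a job whenever a shortage of tokens lies ahead. Given the
past, this is unlikely. The jobs that remain are never seriously
undercounted, whichever transcript occurs.

\subsection{Roadmap}

Section~\ref{sec:transcripts} defines the problem and the transcripts.
Section~\ref{sec:lp} gives the LP and compares it with the optimum, and
Section~\ref{sec:round} rounds it, proving Theorem~\ref{thm:main}.
Section~\ref{sec:cancel} adds cancellations. The two lower-bound examples
are in Appendix~\ref{app:examples}.

\subsection{Related Work}

The closest works are~\cite{GKMR11,Ma18} for one budget and~\cite{DGV05}
for several. Bhalgat, Goel and Khanna~\cite{BGK11} and Li and
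Yuan~\cite{LY13} give approximation schemes for stochastic knapsack that
enlarge the budget by a factor $1+\varepsilon$, and the latter allow
correlations. Extra budget can raise the optimum of a correlated instance
by an unbounded factor~\cite{GKMR11}, so these schemes give no guarantee
for the original budget. Barak and Talgam-Cohen~\cite{BT26} study policies
with limited adaptivity, and Yang et al.~\cite{YKCMM22} study submodular
objectives. Alem\'an Espinosa and Swamy~\cite{AS24} combine one correlated
knapsack with a deterministic travel budget.

Several of our ingredients have earlier sources. Replacing small sizes by
rare larger ones of the same mean comes from~\cite{BGK11,LY13}, and a
growing unit is reminiscent of approximate counting~\cite{Morris78}.
Bounding the expected number of repetitions given one occurrence is a
familiar step in rounding on trees~\cite{GKR00,Rothvoss11}. Turning flows
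into a stationary policy is standard for Markov decision
processes~\cite{Altman99}. The split into early and late rewards in
Section~\ref{sec:cancel} follows~\cite{GKMR11}. The example in
Appendix~\ref{app:adapt} adapts the binary-tree constructions of Bansal and
Nagarajan~\cite{BN15} and of~\cite{AS24}.

\section{Compressing a Run into a Transcript}\label{sec:transcripts}

\subsection{The Problem and Notation}

We are given budgets $b\in\{1,\dots,B\}^d$ and $n$ jobs. Job $i$ has a size
$S_i\in\Z_{\ge0}^d$ and a reward $R_i\ge0$, whose joint distribution is
listed explicitly with rational entries. Different jobs are independent. A
policy runs jobs one at a time, each at most once, and observes their
outcomes. The \emph{load} is the sum of the sizes so far. A job's reward is
collected if the load after it is at most $b$. Vectors are compared
coordinatewise.

A job started at load $t$ has expected reward
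\[
  f_i(t)=\E\big[R_i\cdot\mathbf 1\{t+S_i\le b\}\big].
\]
The outcome of a job is independent of the decision to start it. So the
value of a policy is $\E\sum_i f_i(t_i)$, where the sum is over the jobs
that it runs and $t_i$ is the load when $i$ starts. We take this as the
objective, and denote its maximum by $\Opt$. We use only that each $f_i$ is
efficiently computable, non-negative, non-increasing, and zero unless
$t\le b$. Entries of $S_i$ above $B$ can be replaced by $B+1$.

Let $\len(m)$ be the number of binary digits of $m$, with $\len(0)=0$. Our
parameters are
\begin{equation}\label{eq:params}
 \theta=\frac1{\lceil10/\varepsilon\rceil},\quad
 D=\frac{4d}{\theta},\quad
 C=\frac{6d}{\theta^2},\quad
 K=\frac{4CD}{\theta}=\frac{96d^2}{\theta^4},\quad
 L=\len(B+1),\quad W=4dKL .
\end{equation}
Note that $\theta\le1/20$, and that $D$, $K$ and $\theta K$ are integers.

\subsection{The Transcript Tree}

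\paragraph{Records.}
Let $u=(u_1,\dots,u_d)$ be a vector of powers of two, called \emph{units}.
Write a size vector $S$ as
\[
  S_k=u_k\lambda_k+r_k,\qquad \lambda_k\in\Z_{\ge0},\quad 0\le r_k<u_k .
\]
We call $\lambda$ the \emph{label} and $r$ the \emph{remainder}. Now choose
$\kappa\in\{0,1,\dots,d\}$ at random, with $\kappa=k$ having probability
$r_k/(Du_k)$ for each $k\ge1$. If $\kappa=k\ge1$, we say that a
\emph{$k$-token} is issued. It stands for $Du_k$ of resource $k$. The pair
$(\lambda,\kappa)$ is the \emph{record} of $S$. It is \emph{silent} if
$\lambda=0$ and $\kappa=0$. When $S$ is drawn from the distribution of job
$i$, the chance of a $k$-token given the label is
\begin{equation}\label{eq:q}
  q_k=q_k(i,u,\lambda)=\frac{\E[r_k\mid\lambda]}{Du_k}\le\frac1D .
\end{equation}

\paragraph{Transcripts.}
A \emph{transcript} $h$ is a finite sequence of non-silent records and
\emph{doublings} $\up1,\dots,\up d$. It does not name any jobs. Its unit
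$u_k(h)$ is $2^m$, where $m$ is the number of occurrences of $\up k$ in
$h$. A doubling has weight $1$, and a record has weight
$\sum_k\len(\lambda_k)+\mathbf 1\{\kappa\ne0\}$. Let $\tree$ be the set of
transcripts of total weight at most $W$. We write $h\preceq h'$ if $h$ is a
prefix of $h'$, possibly equal to it. This makes $\tree$ a tree whose root
is the empty transcript $\emptyset$.

\begin{lemma}\label{lem:size}
$|\tree|\le(8d+1)^W=B^{O(d^3\log(2d)/\varepsilon^4)}$.
\end{lemma}
\begin{proof}
Use one letter for each binary digit of a label, each token and each
doubling. The letter gives the coordinate, the kind (digit $0$, digit $1$,
token or doubling), and whether it ends an entry of the transcript. This is
an injective encoding over $8d$ letters, and its length is the weight.
\end{proof}

\paragraph{Loads and rewards.}
For a record $e=(\lambda^e,\kappa^e)$ in $h$, let $u^e$ be the unit vector
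of the prefix that precedes it. Define
\[
 T_k(h)=\sum_{e:\,\kappa^e=k}Du^e_k,\qquad
 \tau_k(h)=T_k(h)+\sum_e u^e_k\lambda^e_k,\qquad
 Y_k(h)=T_k(h)+\sum_e\min\{u^e_k\lambda^e_k,\;u_k(h)\}.
\]
Thus $\tau(h)$ estimates the load. The truncated sum $Y_k(h)$ measures how
much of it comes in small pieces, on which random skipping saves room
reliably. Call $h$ \emph{certified} if, for every $k$, either $u_k(h)=1$ or
$Y_k(h)\ge Ku_k(h)/2$. The \emph{nominal load} of a certified transcript is
\[
 \hat t_k(h)=\begin{cases}
   \tau_k(h) & \text{if } u_k(h)=1,\\
   \tau_k(h)-\theta Ku_k(h) & \text{otherwise.}
 \end{cases}
\]
It is a non-negative integer vector, since $\tau_k\ge Y_k$. Finally, the LP
will credit job $i$ at $h\in\tree$ with
\begin{equation}\label{eq:g}
 g_{h,i}=\max\big\{f_i(\hat t(h')):\ h'\in\tree \text{ is certified and }
 h\preceq h'\big\},
\end{equation}
where an empty maximum is $0$. By definition, $g_{h,i}$ does not increase
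as $h$ moves down the tree.

\section{The LP Relaxation}\label{sec:lp}

Let $p_{h,i}(e)$ be the probability that job $i$ produces the record $e$
under the units $u(h)$, and let $\sigma_{h,i}$ be the probability that its
record is silent. The variable $y_h$ is the probability of reaching $h$.
The variable $x_{h,i}$ is the probability of running job $i$ while the
transcript equals $h$. All variables are non-negative, and transcripts in
subscripts range over $\tree$.
\begin{alignat}{2}
 \max\quad & \textstyle\sum_{h,i}g_{h,i}\,x_{h,i}
   \tag{$\mathsf{LP}_{\mathsf{tr}}$}\label{lp}\\
 & y_\emptyset=1 \label{lp:root}\\
 & y_{he}=\textstyle\sum_i p_{h,i}(e)\,x_{h,i}
   &\qquad&\forall h,\ \text{non-silent } e \text{ with } he\in\tree
   \label{lp:flow}\\
 & \textstyle\sum_i(1-\sigma_{h,i})\,x_{h,i}+\sum_k y_{h\up k}\le y_h
   &&\forall h \label{lp:exit}\\
 & \textstyle\sum_{h'\succeq h}x_{h',i}\le y_h
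   &&\forall h,\ \forall i \label{lp:once}
\end{alignat}
Constraint~\eqref{lp:once} is the important one. It says that, conditioned
on reaching $h$, job $i$ is run at most once from then on. By
Lemma~\ref{lem:size}, the LP can be written down and solved within the time
bound of Theorem~\ref{thm:main}. Let $\LPOpt$ be its value.

\begin{lemma}\label{lem:valid}
$\LPOpt\ge(1-2\theta)\,\Opt$.
\end{lemma}
\begin{proof}
Fix a deterministic optimal policy that starts jobs only at loads $t\le b$.
An observer writes a transcript of its run, as follows. Before each job,
the observer appends doublings until $u_k$ is the largest power of two $v$
such that
\begin{equation}\label{eq:unit}
  \sum_{j\text{ already run}}\min\{S_{j,k},v\}\ \ge\ Kv,
\end{equation}
and leaves $u_k=1$ if there is none. This target never decreases. After the
job, the observer draws its record, using private coins for the token, and
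appends the record unless it is silent. The policy sees none of this.

\medskip\noindent\emph{Feasibility.}
Let $y_h$ be the probability that $h$ is a prefix of the transcript. Let
$x_{h,i}$ be the probability that job $i$ starts while the transcript
equals $h$. Given the entire past, the record of that job has distribution
$p_{h,i}$, which gives~\eqref{lp:flow}. The transcript leaves $h$ at most
once, which gives~\eqref{lp:exit}. Each job is run at most once, which
gives~\eqref{lp:once}.

For the rest of the proof, condition on the policy's whole run. The units,
labels and remainders are then fixed, and the tokens of different jobs are
independent.

\medskip\noindent\emph{The transcript is short.}
Fix a coordinate $k$. For a job $j$ run with unit $u_k$, the length
$\len(\lambda_k)$ is the number of powers of two $v$ with
$u_k\le v\le S_{j,k}$. Each $v$ is counted by at most $2K$ jobs. Indeed,
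after $2K$ jobs with $S_{j,k}\ge v$, inequality~\eqref{eq:unit} holds for
$2v$, and the unit exceeds $v$. There are $L$ possible values of $v$. So
the labels have total weight at most $2dKL$ over all coordinates.

Units never exceed $B$, so each coordinate has at most $L$ different units,
and there are at most $dL$ doublings. Now consider the jobs run with
$u_k=v$. Just before the last of them, \eqref{eq:unit} fails for $2v$. So
their remainders in coordinate $k$ sum to at most $(2K+1)v$, and they issue
at most $3K/D$ $k$-tokens in expectation. The expected total number of
tokens is therefore at most $3dKL/D\le\theta KL$. By Markov's inequality,
with probability at least $1-\theta$ there are at most $KL$ tokens. In that
case the weight is at most $2dKL+dL+KL\le W$, and the whole transcript lies
in $\tree$.

\medskip\noindent\emph{The transcript is accurate.}
Suppose job $i$ starts at load $t$, and let $h$ be the transcript at that
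moment. Fix $k$ and put $u=u_k(h)$. If $u=1$, all remainders in coordinate
$k$ have been zero, and $\tau_k(h)=t_k$.

Suppose $u>1$. Let $A$ be the sum of the remainders in coordinate $k$ of
the jobs already run, and let $Z=\sum_j\min\{S_{j,k},u\}$ over the same
jobs. Since~\eqref{eq:unit} holds for $u$ and fails for $2u$, we have
$Ku\le Z<2Ku$. Also $A\le Z$. The variable $T_k(h)$ is a sum of independent
terms in $[0,Du]$ with total mean $A$, so its variance is at most
$DuA\le2DKu^2$. By Chebyshev's inequality,
\[
 \Pr\big[\,|T_k(h)-A|>\theta Ku\,\big]\le\frac{2D}{\theta^2K}\le\frac\theta d .
\]
Outside this event,
\[
 Y_k(h)\ge T_k(h)+Z-A\ge(1-\theta)Ku
 \qquad\text{and}\qquad
 \tau_k(h)=t_k-A+T_k(h)\le t_k+\theta Ku .
\]

By a union bound, with probability at least $1-2\theta$ the transcript $h$
lies in $\tree$, is certified, and has $\hat t(h)\le t$. Then
$g_{h,i}\ge f_i(t)$. Summing over the jobs and removing the conditioning
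proves the lemma.
\end{proof}

\section{Rounding the LP}\label{sec:round}

Fix an optimal solution $(x,y)$. We build the policy in three phases.
Phase~I turns the solution into a random walk on $\tree$, which may try a
job several times. Phase~II changes how the walk's tokens are generated,
without changing their distribution. Phase~III decides which trials are
really run.

\subsection{Phase I: A Walk on the Tree}

The walk starts at the root. At a node $h$ with $y_h>0$, put
$M_h=y_h+\sum_i\sigma_{h,i}x_{h,i}$. The walk takes one of the following
actions.
\begin{itemize}
\item With probability $x_{h,i}/M_h$ it makes a \emph{trial} of job $i$,
  which draws a fresh record $e$ from $p_{h,i}$. It stays at $h$ if $e$ is
  silent. Otherwise it moves to $he$, or ends if $he\notin\tree$.
\item With probability $y_{h\up k}/M_h$ it moves to $h\up k$.
\item With the remaining probability it ends.
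\end{itemize}
The remaining probability is non-negative by~\eqref{lp:exit}. Let $G_i$ be
the value of $g_{h,i}$ at the first trial of job $i$, and let $G_i=0$ if
$i$ is never tried.

\begin{lemma}\label{lem:walk}
The walk makes at most $n$ trials in expectation, and
$\sum_i\E[G_i]\ge\LPOpt/2$.
\end{lemma}
\begin{proof}
Each action at $h$ leaves $h$ or ends the walk with probability $y_h/M_h$.
So, from any moment at which the walk is about to act at $h$, it takes
$M_h/y_h$ more actions there in expectation. It therefore makes
$x_{h,i}/y_h$ trials of $i$ at $h$ in expectation. It also moves to each
child $h'$ with probability $y_{h'}/y_h$, where we use~\eqref{lp:flow} for
the children given by records. In particular, nodes with $y_{h'}=0$ are
never reached.

By induction down the tree, from that moment on the expected number of
trials of $i$ at any $h'\succeq h$ is $x_{h',i}/y_h$. By~\eqref{lp:once},
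the expected number of future trials of $i$ is always at most one. At the
root this gives the first claim.

Credit each trial of $i$ at a node $h$ with $g_{h,i}$. The expected total
credit of job $i$ is $\sum_h g_{h,i}x_{h,i}$. After the first trial of $i$
there is at most one more in expectation, and each later trial has credit
at most $G_i$. Hence $\sum_h g_{h,i}x_{h,i}\le2\,\E[G_i]$.
\end{proof}

\subsection{Phase II: Drawing the Tokens in Advance}

For each coordinate $k$ we keep a list $E_{k,0},E_{k,1},\dots$, initially
of independent exponential random variables with mean $1$. The first entry
is the \emph{head}. In a trial, we first draw a size vector for the job and
keep only its label $\lambda$. With $q_1,\dots,q_d$ as in~\eqref{eq:q}, we
then set
\[
 a_k=-\ln\Big(1-\frac{q_k}{1-q_1-\dots-q_{k-1}}\Big)
\]
and run Algorithm~\ref{alg:token}. The fraction is at most $1/(D-d)$, and
$z\le-\ln(1-z)\le z/(1-z)$. Therefore
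\begin{equation}\label{eq:a}
  q_k\le a_k\le 2/D .
\end{equation}

\begin{algorithm}[ht]
\caption{Procedure \textsf{Token}}\label{alg:token}
\begin{algorithmic}[1]
\FOR{$k=1$ to $d$}
  \IF{$E_{k,0}\le a_k$}
    \STATE \textbf{delete} the head of list $k$, renumber the list from
    $0$, and \textbf{return} $\kappa=k$.
  \ENDIF
  \STATE \textbf{subtract} $a_k$ from $E_{k,0}$.
\ENDFOR
\STATE \textbf{return} $\kappa=0$.
\end{algorithmic}
\end{algorithm}

Call the lists \emph{safe} if, for every $k$,
\begin{equation}\label{eq:safe}
 E_{k,0}>2/D\qquad\text{and}\qquad
 E_{k,0}+\dots+E_{k,m}\le(1+\theta)m+C\quad\text{for all }0\le m\le W .
\end{equation}
The first condition says that the next trial issues no token. The second
says that no long shortage of tokens lies ahead.

\begin{lemma}\label{lem:safe}
With Procedure \textsf{Token}, the walk has the same distribution as in
Phase~I. Before any trial, conditioned on the actions and records so far,
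the lists are safe with probability at least $1-\theta$.
\end{lemma}
\begin{proof}
We claim that, conditioned on the actions and records so far, the current
entries are independent exponentials with mean $1$. Actions and labels are
drawn without looking at the lists. A comparison either deletes a head and
leaves the other entries untouched, or learns that the head exceeds $a_k$
and subtracts $a_k$. The claim follows by induction and memorylessness.
Consequently the procedure returns $k\ge1$ with probability
$(1-e^{-a_k})\prod_{j<k}e^{-a_j}=q_k$, and the record has distribution
$p_{h,i}$.

For a fixed $k$, the first condition of~\eqref{eq:safe} fails with
probability at most $2/D=\theta/(2d)$. For the second, put $z=\theta/2$. An
exponential $E$ with mean $1$ satisfies
\[
 \E\big[e^{z(E-1-\theta)}\big]=\frac{e^{-z(1+\theta)}}{1-z}\le1,
\]
because $-\ln(1-z)\le z+z^2$. So
$\exp\big(z\sum_{j\le m}(E_{k,j}-1-\theta)\big)$ is a non-negative
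supermartingale in $m$ with mean at most $1$. If the second condition
fails, the sum in the exponent exceeds $C-1-\theta\ge4d/\theta^2$ for some
$m$. By the maximal inequality this has probability at most
$e^{-2d/\theta}\le\theta/(2d)$. A union bound over $k$ completes the proof.
\end{proof}

\subsection{Phase III: Running the Jobs}

Algorithm~\ref{alg:main} is the complete policy. For the analysis we let it
continue after a budget is exceeded, at which point all $f_i$ vanish.

\begin{algorithm}[ht]
\caption{Algorithm \textsf{LookAhead}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{solve} \eqref{lp}, \textbf{draw} the lists, and
  \textbf{start} the walk.
\FOR{each trial of the walk, say of job $i$}
  \STATE call the trial \emph{eligible} if it is the first trial of $i$ and
    the lists are safe.
  \STATE \textbf{toss} a coin $\beta\in\{0,1\}$ with
    $\Pr[\beta=1]=1-5\theta$.
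  \IF{the trial is eligible and $\beta=1$}
    \STATE \textbf{run} job $i$, and let $S$ be its size.
  \ELSE
    \STATE \textbf{sample} $S$ privately from the size distribution of
      job $i$.
  \ENDIF
  \STATE \textbf{compute} the label $\lambda$ of $S$, obtain $\kappa$ from
    \textsf{Token}, and give $(\lambda,\kappa)$ to the walk.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each job is run at most once. So in both branches $S$ is a fresh sample,
independent of the past, the coin and the lists. The walk therefore has the
distribution analyzed above.

Let $\G$ consist of the initial lists and all actions and labels of the
walk. It determines the tokens, the nodes visited, and which trials are
eligible. The walk never looks at a coin or a remainder. Hence, conditioned
on $\G$, the coins and the remainder vectors of all trials are mutually
independent. Each coin keeps its distribution, and each remainder has its
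conditional distribution given the label.

The next lemma is the reason for looking ahead. It holds for every value of
$\G$, however unlikely the transcript. We write $u^s,\lambda^s,r^s,\beta^s$
for the units, label, remainder and coin of trial $s$.

\begin{lemma}\label{lem:mass}
Whenever the walk is at a node $h$, the eligible trials $s$ completed so
far satisfy, for every $k$,
\[
 \sum_{s}\E[r^s_k\mid\G]\ \le\ (1+\theta)\,T_k(h)+2CD\,u_k(h).
\]
\end{lemma}
\begin{proof}
Fix a power of two $v\le u_k(h)$. The completed trials with $u^s_k=v$ are
consecutive. Let $m_v\le W$ be the number of $k$-tokens that they issued.
Suppose that one of them is eligible, and let $E_{k,0},E_{k,1},\dots$ be
list $k$ just before the first such trial.

By~\eqref{eq:a} and the first condition of~\eqref{eq:safe}, an eligible
trial issues no token. So it subtracts $a_k\ge q_k$ from the head of list
$k$. Heads stay positive, and at most $m_v$ of them are deleted during
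these trials. Hence the values $q_k$ of the eligible trials with unit $v$
sum to at most
\[
  E_{k,0}+\dots+E_{k,m_v}\le(1+\theta)m_v+C .
\]
For each of these trials, $\E[r^s_k\mid\G]=Dv\,q_k$. Multiply by $Dv$ and
sum over $v$, using $\sum_v Dv\,m_v=T_k(h)$ and $\sum_v v\le2u_k(h)$.
\end{proof}

\begin{lemma}\label{lem:load}
Condition on $\G$. Consider a trial at a node $h$, and a certified
$h'\succeq h$. With probability at least $1-\theta$, the true load $t$
before this trial satisfies $t\le\hat t(h')$.
\end{lemma}
\begin{proof}
Fix $k$, and write $u,T,\tau,Y$ for $u_k(h'),T_k(h'),\tau_k(h'),Y_k(h')$.
The non-silent records of all earlier trials appear in $h'$. If $u=1$, all
their remainders in coordinate $k$ are zero, so $t_k\le\tau=\hat t_k(h')$.

Suppose $u>1$, so that $Y\ge Ku/2$. Summing over the earlier eligible
trials, define
\[
 X=\sum_s\beta^s\big(\min\{u^s_k\lambda^s_k,\,u\}+r^s_k\big).
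\]
The amounts cut off by the minimum total at most $\tau-Y$. Hence
\begin{equation}\label{eq:tX}
  t_k\le X+\tau-Y .
\end{equation}
By~\eqref{eq:params}, $2CDu=\theta Ku/2\le\theta Y$. Since $T_k(h)\le T\le Y$
and $u_k(h)\le u$, Lemma~\ref{lem:mass} gives
\[
 \E[X\mid\G]\le(1-5\theta)\big((Y-T)+(1+\theta)T+2CDu\big)
 \le(1-5\theta)(1+2\theta)Y\le(1-3\theta)Y .
\]
The terms of $X$ are conditionally independent and lie in $[0,2u]$. So its
conditional variance is at most $2uY$, and by Chebyshev's inequality,
\[
 \Pr\big[X>(1-2\theta)Y\mid\G\big]\le\frac{2u}{\theta^2Y}
 \le\frac4{\theta^2K}\le\frac\theta d .
\]
Outside this event, \eqref{eq:tX} gives
$t_k\le\tau-2\theta Y\le\tau-\theta Ku=\hat t_k(h')$. Now take a union
bound over $k$.
\end{proof}

\begin{theorem}\label{thm:round}
Algorithm \textsf{LookAhead} has value at least
$\frac12(1-7\theta)\,\LPOpt$.
\end{theorem}
\begin{proof}
Fix a job $i$ and condition on $\G$. Suppose its first trial is at $h$, is
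eligible, and has $G_i>0$. Let $h'$ attain the maximum in~\eqref{eq:g}. By
Lemma~\ref{lem:load}, with probability at least $1-6\theta$ the trial's
coin is $1$ and the true load $t$ is at most $\hat t(h')$. In that case the
job is run, and $f_i(t)\ge G_i$. So job $i$ contributes at least
\[
 (1-6\theta)\,\E\big[G_i\cdot
 \mathbf 1\{\text{the lists are safe at the first trial of } i\}\big].
\]
The value $G_i$ is determined by the actions and records up to the moment
when that trial is chosen. By Lemma~\ref{lem:safe}, the expectation is
therefore at least $(1-\theta)\E[G_i]$. Sum over $i$ and apply
Lemma~\ref{lem:walk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:valid} and Theorem~\ref{thm:round}, the value is at least
$\frac12(1-9\theta)\Opt\ge(\frac12-\frac\varepsilon2)\Opt$. The running time
follows from Lemmas~\ref{lem:size} and~\ref{lem:walk}, since only $O(W)$
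entries of each list are ever used.

It remains to address finite precision. Each trial makes $O(dW)$
comparisons. Each compares a threshold with a variable whose density, given
the actions and records so far, is at most $1$. So with polynomially many
bits of precision the run differs from the exact one with probability at
most $\varepsilon/(2n)$. Since $\sum_if_i(0)\le n\,\Opt$, this costs at most
$\frac\varepsilon2\Opt$.
\end{proof}

\section{Several Budgets with Cancellations}\label{sec:cancel}

Job $i$ now has a known profile $c_i(1)\le\dots\le c_i(m_i)$ in
$\Z_{\ge0}^d$, where $c_i(j)$ is its total consumption after $j$ steps. It
has a random completion step $J_i\le m_i$ and a reward $R_i$, which may be
correlated. After any step we may cancel the job for good. While it runs we
learn only whether it has completed. So a policy may as well choose a
\emph{cutoff} $j$ when the job starts. The job then has size
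$c_i(\min\{J_i,j\})$ and reward function
\[
 f_{i,j}(t)=\E\big[R_i\cdot\mathbf 1\{J_i\le j,\ t+c_i(J_i)\le b\}\big].
\]

Theorem~\ref{thm:main} does not apply directly. A later trial may use a
longer cutoff and so be worth more than the first one. The algorithm does
extend to the following case.

\begin{lemma}\label{lem:modes}
Suppose each job can be run in one of several explicitly listed modes, each
with its own size distribution and non-increasing reward function. Suppose
also that all reward functions of job $i$ take values in $\{0,w_i\}$. Then
the guarantees of Lemma~\ref{lem:valid} and Theorem~\ref{thm:round}
continue to hold.
\end{lemma}
\begin{proof}
Index $x,g,p,\sigma$ by the mode as well, and sum over the modes of $i$
in~\eqref{lp:once}. Throughout Section~\ref{sec:round}, replace ``the first
trial of $i$'' by ``the first trial of $i$ with positive credit''. Earlier
trials have credit $0$, and later ones have credit at most $w_i=G_i$. So
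Lemma~\ref{lem:walk} holds. The other proofs are unchanged.
\end{proof}

We use this lemma and Theorem~\ref{thm:round} with $\theta=1/20$. For each
instance they give a policy together with a computable lower bound on its
value, and that bound is at least a quarter of the instance's optimum.

Put $\delta=1/(8d)$. The \emph{gate} $\ell_i$ of job $i$ is the first step
at which its profile exceeds $\delta b_k$ in some coordinate $k$, or
$m_i+1$ if there is none. A reward is \emph{early} if $J_i<\ell_i$ and
\emph{late} otherwise. Let $\Opt_E$ and $\Opt_L$ be the optima when only
early, respectively only late, rewards count. Then
$\Opt\le\Opt_E+\Opt_L$. In each case below, $f_{i,j}$ counts only the
rewards of that case.

\subsection{Case I: Early Rewards}

For $j<\ell_i$, let $\mu_{i,j}=\E[c_i(\min\{J_i,j\})]$. Consider the LP
\[
 \max\Big\{\sum_{i,j}f_{i,j}(0)\,z_{i,j}\ :\
 \sum_{i,j}\mu_{i,j}z_{i,j}\le2b,\quad
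 \sum_jz_{i,j}\le1\ \ \forall i,\quad z\ge0\Big\}.
\]

\begin{lemma}\label{lem:early}
This LP has value at least $\Opt_E$, and we can compute a policy that earns
at least $1/16$ of its value.
\end{lemma}
\begin{proof}
Take an optimal policy that starts jobs only at loads at most $b$. Let
$z_{i,j}$ be the probability that it starts $i$ with a cutoff $j'$ such
that $\min\{j',\ell_i-1\}=j$. All jobs but the last fit within $b$, and the
last consumes at most $\delta b$ before its gate. So $z$ is feasible, and
its value is at least $\Opt_E$.

Given an optimal $z$, select each job $i$ independently, with cutoff $j$
with probability $z_{i,j}/8$. Run the selected jobs in any fixed order. For
a given $i$, the other jobs' consumption of resource $k$ has mean at most
$b_k/4$ and variance at most $\delta b_k^2/4$. By Chebyshev's inequality it
exceeds $b_k/2$ with probability at most $4\delta=1/(2d)$. So with
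probability at least $1/2$, independently of job $i$, there is room for
every early outcome of $i$.
\end{proof}

\subsection{Case II: Late Rewards}

Let $\pi_i=\Pr[J_i\ge\ell_i]$, and discard jobs with $\pi_i=0$. Assume
$\Opt_L>0$. We define two kinds of auxiliary instances. In the first, jobs
are never canceled; let $\Opt_\infty$ be its optimum. The second has a
parameter $\gamma>0$. Its modes are the cutoffs, with reward functions
\[
 f^\gamma_{i,j}(t)=\pi_i\gamma\cdot\mathbf 1\{f_{i,j}(t)\ge\pi_i\gamma\}.
\]
Let $\Opt_\gamma$ be its optimum. Theorem~\ref{thm:round} applies to the
first kind and Lemma~\ref{lem:modes} to the second. A policy for either
earns at least as much in the original instance. Put $\Gamma=8d^2+1$ and
$H=\log_2(4\Gamma)+1$.

\begin{lemma}\label{lem:late}
$\Opt_L\le4\,\Opt_\infty+4H\max_\gamma\Opt_\gamma$, where $\gamma$ ranges
over the integer powers of two between $\Opt_L/(4\Gamma)$ and $\Opt_L$.
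\end{lemma}
\begin{proof}
Fix an optimal policy for late rewards that starts jobs only at loads at
most $b$. Only starts with a cutoff $j\ge\ell_i$ earn anything. Give such a
start, at load $t$, the \emph{ratio} $\rho=f_{i,j}(t)/\pi_i$. We split the
starts into three groups.

\emph{Ratios below $\Opt_L/(2\Gamma)$.} A job that reaches its gate uses
more than a $\delta$ fraction of some budget, and all jobs but the last
fit. So at most $d/\delta+1=\Gamma$ jobs reach their gates. The sum of
$\pi_i$ over all starts with $j\ge\ell_i$ therefore has expectation at most
$\Gamma$. This group earns at most $\Opt_L/2$.

\emph{Ratios in $[\Opt_L/(2\Gamma),\Opt_L)$.} These are covered by at most
$H$ intervals $[\gamma,2\gamma)$ with $\gamma$ in the stated range. A start
with ratio in $[\gamma,2\gamma)$ has $f_{i,j}(t)\le2f^\gamma_{i,j}(t)$. So
each interval earns at most $2\,\Opt_\gamma$.

\emph{Ratios at least $\Opt_L$.} Call these starts \emph{high}. Let $P$ be
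the probability that some high start reaches its gate. Let $A$ be the
expected sum of $f_{i,j}(t)$ over the high starts up to and including the
first one that does so, or over all high starts if none does. The expected
sum of $\pi_i$ over these starts is $P$, so $A\ge P\cdot\Opt_L$. The
expected future reward is never more than $\Opt_L$, so the later starts
earn at most $P\cdot\Opt_L\le A$. This group thus earns at most $2A$.

Finally, $A\le\Opt_\infty$. Simulate the policy, running the high starts
without cancellation and sampling all other outcomes privately. Stop after
the first high start that reaches its gate. Until then the true load is at
most the simulated one, so we earn at least $A$.

Altogether,
$\Opt_L\le\Opt_L/2+2H\max_\gamma\Opt_\gamma+2\,\Opt_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cancel}]
Let $F=\max_if_{i,m_i}(0)$ for late rewards, so that $F\le\Opt_L\le nF$.
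Solve the early instance. If $F>0$, also solve the instance without
cancellation, and the instances for all powers of two
$\gamma\in[F/(4\Gamma),nF]$. Return the policy with the largest computed
lower bound $V$. By Lemmas~\ref{lem:early} and~\ref{lem:late},
\[
 \Opt\le16V+16V+16HV=O(\log2d)\cdot V. \qedhere
\]
\end{proof}

\section{Concluding Remarks}

For any fixed number of budgets, the correlated knapsack problem without
cancellation has a pseudo-polynomial $(\frac12-\varepsilon)$-approximation.
The compression into transcripts loses only a $1-O(\varepsilon)$ factor in
either direction. The factor two enters only in Lemma~\ref{lem:walk},
through repeated trials, and we do not know whether it is necessary.

We leave open whether a constant factor is possible in polynomial time when
the budgets are written in binary, and whether the factor $\log 2d$ for
cancellations can be removed. Our results also do not cover the preemptive
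Markovian bandits of~\cite{GKMR11} with several budgets. There an arm
retains its state between visits, so it cannot simply be replaced by a
fresh sample.

\appendix

\section{Bad Examples with Two Budgets}\label{app:examples}

Both examples have budgets $b=(B,B)$ and use the same gadget. To give a job
a \emph{value} $w$ and a \emph{deadline} $\Delta\le b/3$, we let it have
size $b-\Delta$ and reward $w/p$ with a small probability $p$. Otherwise it
has an \emph{ordinary} size and no reward. Then
$f(t)=w\cdot\mathbf 1\{t\le\Delta\}$. After the rare outcome, every deadline
has passed.

\subsection{The Load-Indexed LP}\label{app:lp}

The direct analogue of a time-indexed LP has a variable $x_{t,i}\ge0$ for
starting job $i$ at load $t\le b$. It maximizes $\sum_{t,i}f_i(t)x_{t,i}$
subject to
\[
 \sum_ix_{t,i}\le\mathbf 1\{t=0\}+\sum_{t',i}x_{t',i}\Pr[S_i=t-t']
 \quad\forall t,
 \qquad\qquad
 \sum_tx_{t,i}\le1\quad\forall i .
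\]
Let $Q=n+1$, $B=3nQ^n$ and $p=1/(2n)$. Job $i\in\{1,\dots,n\}$ has ordinary
size $s_i=(Q^i,Q^{n-i})$, value $1$ and deadline $ns_i$. For $i\ne j$, one
coordinate of $s_i$ exceeds that of $ns_j$. So running any job makes all
the others worthless, and $\Opt=1$.

The LP can set $x_{js_i,\,i}=(1-p)^j/n$ for all $i$ and $0\le j<n$. This
corresponds to picking one job uniformly and running it up to $n$ times.
The solution is feasible, and its value is $\sum_{j<n}(1-p)^j\ge n/2$. The
gap is thus $\Omega(\log B/\log\log B)$.

\subsection{The Benefit of Adaptivity}\label{app:adapt}

Here a non-adaptive policy is a fixed list of jobs, run in order. For an
integer $m\ge2$, let $h=m^2$, $q=1/m$, $Q=h+1$, $p=1/(2h)$ and
$B=3hQ^{2^h}$. Take a complete binary tree of height $h$, with leaves
numbered $1,\dots,2^h$ from left to right. If the leaves below a node $v$
form the interval $[a,z]$, put $P_v=(Q^a,Q^{2^h-z})$. Then $P_{v'}\le hP_v$
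if and only if $v'$ is $v$ or an ancestor of $v$, and in that case
$P_{v'}\le P_v$.

Each internal node $v$ has a job. Its ordinary size is $P_{v'}$ with
probability $q$, where $v'$ is the right child of $v$, and $P_v$ otherwise.
Its deadline is $hP_v$. Its value is $(1-q)^r$, where $r$ is the number of
right turns on the path from the root to $v$.

\medskip\noindent\textbf{Adaptive policies.}
Start at the root and run the job at the current node. Go right if it takes
the size of the right child, and go left otherwise. Until a rare outcome
occurs, every deadline is met. Each step multiplies the value by $1-q^2$ in
expectation. So this policy earns
$\sum_{j<h}(1-p)^j(1-q^2)^j\ge h/4$.

\medskip\noindent\textbf{Non-adaptive policies.}
A job in the list can earn something only if all earlier jobs belong to its
ancestors. The jobs that can earn therefore lie in order along one downward
path. Consider those at which the path turns right. Their values decrease
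by a factor of at least $1-q$ each time, so they earn at most $1/q$. Now
consider those at which it turns left. The $j$th of them meets its deadline
only if each of the previous $j-1$ took the size of its own node. This has
probability at most $(1-q)^{j-1}$, so these jobs also earn at most $1/q$.
The last job earns at most $1$.

The total is at most $2m+1$, and so the adaptivity gap is
$\Omega(m)=\Omega(\sqrt{\log\log B})$.

\end{document}
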